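# On Stabilization by Lookahead in Smooth Games: An Exact Criterion and a Sharp Conditioning Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead can make a game dynamics converge to an equilibrium that repels the base optimizer. Ha and Kim (2022) guaranteed this for small learning rates when the unstable eigenvalues are non-real and their imaginary parts differ by a factor of less than 3. We remove the conditioning assumption and determine what its removal costs. For simultaneous gradient descent, extragradient and proximal point, at all but finitely many learning rates, Lookahead can stabilize a stationary point if and only if the base Jacobian has no eigenvalue in $[1,\infty)$. The number 3 turns out to be a sharp threshold for complexity. Up to conditioning 3, the cost of stabilization does not grow with the number $n$ of unstable eigenvalue pairs. For every larger conditioning, optimally tuned Lookahead needs period $2^{\Theta(n)}$ and $2^{2^{\Theta(n)}}$ base steps in the worst case, even at a strict Nash equilibrium.

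## 1 INTRODUCTION

Gradient methods in games may spiral away from an equilibrium. Lookahead (Zhang et al., 2019) counters this by running $k$ steps of a base method and interpolating with the starting point. Chavdarova et al. (2021) found it effective in GAN training.

Ha and Kim (2022) explained the effect spectrally: the $k$ steps rotate the unstable eigenvalues, and the interpolation pulls them into the unit disk. Their stabilization theorem (Theorem 4) requires $k$ to lie in a window, where the slowest eigenvalue has turned far enough and the fastest has not completed one revolution. Their Lemma 3 shows that the window contains an integer if the learning rate is small and the *imaginary conditioning* is below 3. This conditioning is the largest ratio between the absolute imaginary parts of two unstable eigenvalues. For larger conditioning the window can be empty.

We analyze periods in which the eigenvalues make many revolutions. Our contributions are the following.

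- We give a necessary and sufficient condition for local stabilization, and one for local acceleration (Theorem 2). Neither restricts the conditioning or the strength of the instability. They hold for all but finitely many learning rates, and in particular for all small ones.
- We determine the worst-case cost of stabilization up to constants in the exponents (Theorems 5 and 6). It jumps from bounded to doubly exponential exactly at conditioning 3.

All results concern the original algorithm, with one fixed period and one fixed interpolation weight. Table 1 summarizes them, and the proofs are in Appendix C.

**Table 1: Stabilization of $n$ non-real unstable pairs.** The last two columns are worst-case values after optimal tuning. The spectral margin $1/\kappa$ of Section 5 is fixed, and is sufficiently small in the last row.

| Conditioning | Guaranteed by Ha and Kim | Guaranteed here | Period | Cost in base steps |
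|---|---|---|---|---|
| $<3$ | yes | yes | $O(1)$ | $O(1)$ |
| $=3$ | no | yes | $O(1)$ | $O(1)$ |
| $>3$ | no | yes | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ |

## 2 PRELIMINARIES

### 2.1 Smooth Game Optimization

In a smooth game, player $i$ controls a block $\mathbf x_i$ of $\mathbf x\in\mathbb R^d$ and has a smooth cost $f_i$. Let $V=(\nabla_{\mathbf x_i}f_i)_i$. We fix a stationary point $\mathbf x^*$, meaning $V(\mathbf x^*)=0$, and set $\mathbf J=\nabla V(\mathbf x^*)$.

We call the following simultaneous methods *standard*. With learning rate $\eta>0$, each is a map $F$ whose Jacobian at $\mathbf x^*$ is $\mathbf X=R(\eta\mathbf J)$.

- **Gradient Descent (GD):** $F(\mathbf x)=\mathbf x-\eta V(\mathbf x)$, with $R(z)=1-z$.
- **Extragradient (EG):** $F(\mathbf x)=\mathbf x-\eta V(\mathbf x-\eta V(\mathbf x))$, with $R(z)=1-z+z^2$.
- **Proximal Point (PP):** $F(\mathbf x)=\mathbf x-\eta V(F(\mathbf x))$, with $R(z)=1/(1+z)$. This map is defined near $\mathbf x^*$ when $\mathbf I+\eta\mathbf J$ is invertible.

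**Lookahead** with period $k\ge1$ and weight $\alpha\in(0,1)$ iterates $\mathbf x\mapsto(1-\alpha)\mathbf x+\alpha F^k(\mathbf x)$. The relevant spectral radii are
$$\rho_0=\rho(\mathbf X),\qquad \rho_k(\alpha)=\rho\big((1-\alpha)\mathbf I+\alpha\mathbf X^k\big).$$

We use the notions of Ha and Kim (2022). A period $k$ is *stabilizing* if $\rho_k(\alpha)<1$ for some $\alpha$, which implies local linear convergence. When $\rho_0<1$, it is *accelerating* if $\rho_k(\alpha)<\rho_0^k$ for some $\alpha$.

### 2.2 Related Work

Chavdarova et al. (2021) showed that Lookahead preserves the local convergence of its base method. Ha and Kim (2022) characterized when a given period works and supplied the window described above.

Later work obtained global guarantees under structural assumptions. Pethick et al. (2023) treat Lookahead over GD with $k=2$ on $L$-Lipschitz problems whose comonotonicity parameter exceeds $-1/(3\sqrt3L)$. Sanyal and Chavdarova (2025) study differential equation models of Lookahead. Sanyal et al. (2026) treat monotone problems and tune $(k,\alpha)$ to a dominant mode. Monotonicity and comonotonicity limit how far the spectrum of $\mathbf J$ enters the left half-plane. Our results are local for nonlinear games, but impose no such limit.

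Related interpolation schemes are used in chaos control (Bick et al., 2014). The case $k=1$ is the Krasnoselskii iteration, which can stabilize exactly the spectra in the half-plane $\Re\lambda<1$; see Epperlein and Wirth (2026).

Choosing a long period is a problem of simultaneous Diophantine approximation. Nonnegative Fourier kernels are a standard route to quantitative forms of Kronecker's theorem (Weber, 2008; Gonek and Montgomery, 2016). Relations with odd coefficient sum appear as obstructions in the lonely runner problem (Beck and Everett, 2026). Proposition 1 and Lemma C.1 adapt these known ideas. The new ingredients are that the learning rate removes the obstructions, that it does so uniformly even for clustered eigenvalues, and the matching lower bound.

## 3 THE SPECTRAL RESONANCES

A period $k$ is stabilizing exactly when $\Re(\lambda^k)<1$ for every eigenvalue $\lambda$ of $\mathbf X$ (Lemma B.1). An eigenvalue in $[1,\infty)$ therefore rules out stabilization. There is also an arithmetic obstruction.

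**Example 1 (Resonance).** Let $\mathbf X$ have eigenvalues $4e^{\pm2\pi i/5}$ and $4e^{\pm4\pi i/5}$. For every $k$, some eigenvalue of $\mathbf X^k$ has argument $0$ or $2\pi/5$. Its real part is at least $4\cos(2\pi/5)>1$, so no period is stabilizing.

The angles in this example satisfy $2\theta_1-\theta_2=0$, a relation whose coefficients have an odd sum. Call $\mathbf m\in\mathbb Z^n$ *odd* if $\sum_jm_j$ is odd. Let $\|x\|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z$, and put $M_n=n8^{n+1}$. Only finitely many odd relations can prevent a simultaneous rotation into the left half-plane.

**Proposition 1 (Simultaneous rotation).** *Let $\boldsymbol\theta\in\mathbb R^n$ and suppose that*
$$\delta=\min\{\|\langle\mathbf m,\boldsymbol\theta\rangle\|_{\mathbb T}:\ \mathbf m\text{ odd},\ \|\mathbf m\|_\infty\le M_n\}>0.$$
*Then some integer $1\le k\le2\pi8^{n/2}/\delta$ satisfies $\cos k\theta_j<0$ for all $j$.*

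To first order in $\eta$, the angles are proportional to the imaginary parts of the eigenvalues of $\mathbf J$, and these may be resonant. The higher-order terms destroy every such resonance. This gives the main theorem.

**Theorem 2 (Exact criterion).** *Fix any stationary point of any smooth game, and a standard base method. There is a finite set $E\subset(0,\infty)$, of size bounded in terms of $d$ alone, such that the following hold for every positive $\eta\notin E$.*

- *A stabilizing period exists if and only if $\mathbf X$ has no eigenvalue in $[1,\infty)$.*
- *If $\rho_0<1$, an accelerating period exists if and only if $\rho_0$ is not an eigenvalue of $\mathbf X$.*

*In particular, for every sufficiently small $\eta$, a stabilizing period exists if and only if $\mathbf J$ has no eigenvalue in $(-\infty,0]$. It can then be chosen of size $O(\eta^{-d})$, with a constant depending on $\mathbf J$.*

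The exceptional set cannot be dropped: Example 1 arises from GD with $\eta=1$ and $\mathbf J=\mathbf I-\mathbf X$.

Proposition 1 applies to any base dynamics. For methods such as alternating gradient descent, it removes the conditioning assumption for generic spectra.

**Corollary 3 (Other base dynamics).** *Suppose that the base Jacobian is $\mathbf I-\eta\mathbf J+o(\eta)$ and that $\mathbf J$ has no eigenvalue in $(-\infty,0]$. Let $b_1,\dots,b_n$ be the positive imaginary parts of the eigenvalues of $\mathbf J$ with nonpositive real part, listed with multiplicity. If $\langle\mathbf m,\mathbf b\rangle\ne0$ for all odd $\mathbf m$ with $\|\mathbf m\|_\infty\le M_n$, then every small $\eta$ has a stabilizing period of size $O(1/\eta)$.*

## 4 GENERAL QUADRATIC GAMES

For quadratic costs the dynamics are affine, so the criterion becomes global.

**Corollary 4 (Global stabilization).** *Let $V(\mathbf x)=\mathbf J(\mathbf x-\mathbf x^*)$ with $\mathbf J$ invertible. Fix a standard method and a sufficiently small $\eta$. Some choice of $(k,\alpha)$ makes Lookahead converge to $\mathbf x^*$ from every initial point if and only if $\mathbf J$ has no negative real eigenvalue.*

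This also describes the extent of the spurious stabilization observed by Ha and Kim (2022). Consider
$$\min_{\mathbf x_1}\max_{\mathbf x_2}\ -\tfrac a2\|\mathbf x_1\|^2+\mathbf x_1^T\mathbf A\mathbf x_2+\tfrac a2\|\mathbf x_2\|^2,$$
with $a>0$ and $\mathbf A$ invertible. At the origin each player uses a worst response. The eigenvalues of $\mathbf J$ are $-a\pm i\sigma_j(\mathbf A)$, so Lookahead can make the origin globally attracting for every such $a$ and $\mathbf A$.

## 5 THE STABILIZATION COST

We now ask how expensive stabilization is. The *cost* of a choice $(\eta,k,\alpha)$ with $\rho_k(\alpha)<1$ is
$$T=\frac{k}{\log(1/\rho_k(\alpha))},$$
the asymptotic number of base steps needed to divide the error by $e$.

**Definition 1 (Spectral class).** Let $n,\gamma,\kappa\ge1$. An eigenvalue $\mu$ of $\mathbf J$ is *critical* if $\Re\mu<1/\kappa$. The class $\mathcal J(n,\gamma,\kappa)$ consists of the real matrices of any dimension with $\rho(\mathbf J)\le1$ whose critical eigenvalues

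- form at most $n$ distinct conjugate pairs,
- satisfy $|\Im\mu|\ge1/\kappa$, and
- have imaginary conditioning at most $\gamma$.

After rescaling, every $\mathbf J$ with no eigenvalue in $(-\infty,0]$ belongs to such a class. No separation between eigenvalues is assumed.

For GD and EG, every $\eta>0$ is *admissible*. For PP we require $\eta<1$, since an arbitrarily long implicit step amounts to solving the game. Let $k^*(\mathbf J)$ and $T^*(\mathbf J)$ be the infima of the period and of the cost over all admissible stabilizing choices.

**Theorem 5 (Upper bounds).** *For each $\kappa$ there is a constant $C$ such that the following hold for every standard method and every $\mathbf J\in\mathcal J(n,\gamma,\kappa)$.*

- *If $\gamma\le3$, then $k^*(\mathbf J)\le C$ and $T^*(\mathbf J)\le C$.*
- *For any $\gamma$ and any $\varepsilon\in(0,1)$, all $\eta\in(0,1/(4\kappa)]$ outside a set of relative measure at most $\varepsilon$ have a stabilizing period $k\le(2^n/\varepsilon)^C$. Moreover, $k^*(\mathbf J)\le2^{Cn}$ and $T^*(\mathbf J)\le2^{2^{Cn}}$.*

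Both growth rates are unavoidable as soon as the conditioning exceeds 3.

**Theorem 6 (Lower bounds).** *For every $\gamma>3$ there is $\kappa_0$ with the following property. For every $n\ge64$ there is a two-player quadratic game whose only stationary point is a strict Nash equilibrium, whose Jacobian lies in $\mathcal J(n,\gamma,\kappa)$ for all $\kappa\ge\kappa_0$, and for which every standard method has*
$$k^*(\mathbf J)\ge2^{\lfloor n/16\rfloor},\qquad T^*(\mathbf J)\ge2^{2^{\lfloor n/16\rfloor}}.$$

In these games, no period shorter than one revolution of the fastest unstable eigenvalue is stabilizing, at any admissible learning rate. The window of Ha and Kim therefore gives no guarantee for them, whereas Theorem 2 stabilizes them at every small learning rate.

## 6 CONCLUSION

For the standard methods, and outside finitely many learning rates, an eigenvalue in $[1,\infty)$ is the only obstacle to stabilization by Lookahead. Imaginary conditioning governs the worst-case cost, with a sharp transition at 3.

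Two questions remain open. The constants in the exponents of Theorems 5 and 6 do not match. For alternating updates, we have proved only the generic statement of Corollary 3.

# Supplementary Material

## A NOTATION

Eigenvalues of $\mathbf J$ are written $\mu$, and those of $\mathbf X$ are written $\lambda$. The normalized Fejér kernel is
$$W_K(x)=\sum_{|k|<K}\frac{K-|k|}{K^2}e^{ikx}=\left(\frac{\sin(Kx/2)}{K\sin(x/2)}\right)^2.$$
It satisfies $0\le W_K\le1$, $W_K(0)=1$ and $W_K(x)\le(\pi/(K\|x\|_{\mathbb T}))^2$.

## B USEFUL FACTS

### B.1 Spectral Criteria

The following is contained in Proposition 1 of Ha and Kim (2022). We include the short proof.

**Lemma B.1.** *A period $k$ is stabilizing if and only if $\Re(\lambda^k)<1$ for all eigenvalues $\lambda$. If $0<\rho_0<1$ and $\Re(\lambda^k)<0$ for all eigenvalues of modulus $\rho_0$, then $k$ is accelerating.*

*Proof.* For $w=\lambda^k$,
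$$|1-\alpha+\alpha w|^2=1-2\alpha(1-\Re w)+\alpha^2|1-w|^2. \tag{1}$$
This is at least 1 if $\Re w\ge1$. Otherwise it is below 1 for all small $\alpha>0$.

The derivative of (1) at $\alpha=1$ is $2(|w|^2-\Re w)$, which is positive if $\Re w<0$. Taking $\alpha$ slightly below 1 thus shrinks the dominant eigenvalues. The others stay below $\rho_0^k$ in modulus by continuity. □

### B.2 Logarithms of the Base Methods

For $|z|<1$, write $\ell(z)=\log R(z)=\sum_{p\ge1}c_pz^p$. For GD, EG and PP, respectively,
$$c_p=-\frac1p,\qquad c_p=-\frac{2\cos(p\pi/3)}p,\qquad c_p=\frac{(-1)^p}p.$$
In each case $c_1=-1$, $|c_p|\le2/p$, and **no $c_p$ vanishes**. Summing the series gives
$$|\ell(z)+z|\le2|z|^2\quad(|z|\le\tfrac12),\qquad|\ell(z)|\le3\quad(|z|\le\tfrac34). \tag{2}$$

### B.3 Standard Results from Analysis

**Lemma B.2 (Runge; Rudin, 1987, Chapter 13).** *If $S\subset\mathbb C$ is compact with connected complement, then every function holomorphic near $S$ is a uniform limit of polynomials on $S$.*

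**Lemma B.3 (van der Corput; Stein and Wainger, 2001, Proposition 2.1).** *For each $r$ there is $C_r$ such that every nonconstant real polynomial $\psi(s)=\sum_{p=0}^r\psi_ps^p$ satisfies*
$$\Big|\int_0^1e^{i\psi(s)}\,ds\Big|\le C_r\Big(\max_{1\le p\le r}|\psi_p|\Big)^{-1/r}.$$

## C OMITTED PROOFS

### C.1 The Spectral Resonances

Let $\Lambda(x)=\max\{0,1-4\|x\|_{\mathbb T}/\pi\}$. Its Fourier coefficients are
$$\hat\Lambda(0)=\frac18,\qquad\hat\Lambda(l)=\frac{4(1-\cos(l\pi/4))}{\pi^2l^2}\in[0,l^{-2}]\quad(l\ne0),$$
and they sum to $\Lambda(0)=1$. Hence $\omega_{\mathbf m}=\prod_j\hat\Lambda(m_j)$ is a probability distribution on $\mathbb Z^n$, with $\omega_{\mathbf 0}=8^{-n}$.

**Lemma C.1.** *Let $\boldsymbol\theta,\mathbf y\in\mathbb R^n$ and $K\in\mathbb N$ satisfy*
$$\sum_{\mathbf m:\ \cos\langle\mathbf m,\mathbf y\rangle<0}\omega_{\mathbf m}W_K(\langle\mathbf m,\boldsymbol\theta\rangle)<8^{-n}. \tag{3}$$
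*Then some integer $k$ with $|k|<K$ has $\|k\theta_j-y_j\|_{\mathbb T}<\pi/4$ for all $j$.*

*Proof.* Expand in absolutely convergent Fourier series and take real parts:
$$\sum_{|k|<K}\frac{K-|k|}{K^2}\prod_j\Lambda(k\theta_j-y_j)=\sum_{\mathbf m}\omega_{\mathbf m}\cos\langle\mathbf m,\mathbf y\rangle\,W_K(\langle\mathbf m,\boldsymbol\theta\rangle).$$
The term $\mathbf m=\mathbf 0$ equals $8^{-n}$. By (3), the negative terms have a smaller total magnitude. So some product on the left is positive. □

**Proof of Proposition 1.** Take $\mathbf y=(\pi,\dots,\pi)$ and $K=\lceil2\pi8^{n/2}/\delta\rceil$. The sum in (3) then runs over odd $\mathbf m$.

The terms with $\|\mathbf m\|_\infty\le M_n$ contribute at most $(\pi/(K\delta))^2\le8^{-n}/4$. The others contribute at most $n\sum_{|l|>M_n}l^{-2}\le2n/M_n=8^{-n}/4$.

Lemma C.1 gives $|k|<K$ with $\cos k\theta_j<0$ for all $j$. Necessarily $k\ne0$, and $|k|$ is the required integer. □

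**Proof of Theorem 2.** Let $\mu_1,\dots,\mu_n$ be the distinct eigenvalues of $\mathbf J$ in the open upper half-plane, so that $2n\le d$.

*No resonance persists.* For $\mathbf m\in\mathbb Z^n\setminus\{\mathbf 0\}$, define the rational function
$$Q_{\mathbf m}(\eta)=\prod_{j=1}^n\left(\frac{R(\eta\mu_j)}{R(\eta\bar\mu_j)}\right)^{m_j}.$$
Its degree is at most $2\|\mathbf m\|_1$. Near $\eta=0$,
$$\log Q_{\mathbf m}(\eta)=\sum_{p\ge1}c_p\eta^p\sum_jm_j(\mu_j^p-\bar\mu_j^p).$$
The $2n$ numbers $\mu_j,\bar\mu_j$ are distinct and nonzero. By the Vandermonde determinant, the inner sum is nonzero for some $p\le2n$. Since $c_p\ne0$, the function $Q_{\mathbf m}-1$ vanishes at $0$ to order at most $d$. In particular it is not identically zero, so it has at most $2\|\mathbf m\|_1$ zeros.

*The exceptional set.* Let $E$ consist of

- the positive zeros of $Q_{\mathbf m}-1$ for $0<\|\mathbf m\|_\infty\le M_{n+1}$, and
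- the at most $2d$ positive $\eta$ for which $R(\eta\mu)\in\{0,\infty\}$ for some eigenvalue $\mu$.

The size of $E$ is bounded in terms of $d$.

Fix $\eta\notin E$. Put $\theta_0=\pi$ and $\theta_j=\operatorname{Arg}R(\eta\mu_j)$. Consider an odd vector $(m_0,\mathbf m)$ with entries bounded by $M_{n+1}$, and let $x=\sum_{j=0}^nm_j\theta_j$. If $\mathbf m=\mathbf 0$, then $m_0$ is odd and $\|x\|_{\mathbb T}=\pi$. Otherwise $e^{2ix}=Q_{\mathbf m}(\eta)$, so
$$\|x\|_{\mathbb T}\ge\tfrac12|Q_{\mathbf m}(\eta)-1|>0. \tag{4}$$

Proposition 1 gives $k$ with $\cos k\theta_j<0$ for $j=0,\dots,n$. Every eigenvalue of $\mathbf X$ is nonzero, and is either positive or has argument $\pm\theta_j$ for some $j$. Thus $\Re(\lambda^k)<0$ for every eigenvalue that is not a positive real number.

*The two criteria.* Lemma B.1 now proves both "if" statements. Conversely, an eigenvalue $\lambda\ge1$ gives $1-\alpha+\alpha\lambda^k\ge1$, and an eigenvalue $\rho_0<1$ gives $1-\alpha+\alpha\rho_0^k>\rho_0^k$.

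*Small learning rates.* All small $\eta$ lie outside $E$. Since $R(\eta\mu)=1-\eta\mu+O(\eta^2)$ and $R(0)=1$, for small $\eta$ we have $R(\eta\mu)\in[1,\infty)$ exactly when $\mu\in(-\infty,0]$. Finally, the finitely many quantities in (4) are at least a constant multiple of $\eta^d$. Proposition 1 therefore gives $k=O(\eta^{-d})$. □

**Proof of Corollary 3.** By continuity of the spectrum of $(\mathbf I-\mathbf X)/\eta$, the eigenvalues of $\mathbf X$ are $1-\eta\mu+o(\eta)$. Those with $\Re\mu>0$ lie in the open unit disk for small $\eta$. The others, if any, have arguments $\pm\theta_j$ with $\theta_j=\eta b_j+o(\eta)$. By hypothesis, $\delta$ in Proposition 1 is at least a constant multiple of $\eta$. That proposition and Lemma B.1 give the claim. □

### C.2 General Quadratic Games

**Proof of Corollary 4.** Each Lookahead iteration multiplies $\mathbf x-\mathbf x^*$ by $(1-\alpha)\mathbf I+\alpha\mathbf X^k$. Convergence to $\mathbf x^*$ from every point is thus equivalent to $\rho_k(\alpha)<1$. Apply Theorem 2. □

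### C.3 The Stabilization Cost: Upper Bounds

Fix $\kappa$ and a standard method, and put $\eta_0=1/(4\kappa)$. We first convert a bound on the period into a bound on the cost.

**Lemma C.2.** *Let $\mathbf J\in\mathcal J(n,\gamma,\kappa)$, $\eta\le\eta_0$ and $k\eta\ge1$. Suppose that $\Re(R(\eta\mu)^k)\le1/2$ for all critical $\mu$. Then $k$ is stabilizing, and some $\alpha$ gives cost at most $128\kappa^2ke^k$.*

*Proof.* Write $w=R(\eta\mu)^k$. For a noncritical eigenvalue, (2) gives
$$\Re\ell(\eta\mu)\le-\eta/\kappa+2\eta^2\le-\eta/(2\kappa),$$
so $|w|\le e^{-1/(2\kappa)}\le1-1/(4\kappa)$. Hence $1-\Re w\ge1/(4\kappa)$ for all eigenvalues.

By (2) we also have $|w|\le e^{k/2}$, so $|1-w|^2\le4e^k$. With $\alpha=1/(16\kappa e^k)$, equation (1) gives $\rho_k(\alpha)^2\le1-1/(64\kappa^2e^k)$. The cost bound follows. □

The Vandermonde argument degenerates when eigenvalues cluster. The next lemma replaces it with a statement that is uniform over the region
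$$\Omega=\{\mu:\ |\mu|\le1,\ \Im\mu\ge1/\kappa\}.$$
Define
$$\theta(\eta,\mu)=\Im\ell(\eta\mu),\qquad v_p(\eta,\mu)=\frac1{p!}\partial_\eta^p\theta(\eta,\mu).$$
By (2) and Cauchy's estimate on disks of radius $1/2$,
$$|v_p(\eta,\mu)|\le3\cdot2^p\qquad(0\le\eta\le\eta_0,\ \mu\in\Omega). \tag{5}$$

**Lemma C.3.** *There are $r\ge2$ and $B\ge1$, depending only on $\kappa$, with the following property. For each $\xi\in[0,\eta_0]$ there are real numbers $u_1,\dots,u_r$ with $\sum_p|u_p|\le B$ and*
$$\max_{\mu\in\Omega}\Big|\sum_{p=1}^ru_pv_p(\xi,\mu)-\pi\Big|<\frac\pi8.$$

*Proof.* Fix $\xi$. Let $\nu$ be a finite real signed measure on $\Omega$ that annihilates $v_p(\xi,\cdot)$ for all $p\ge1$. The function
$$\eta\mapsto\int\theta(\eta,\mu)\,d\nu=\sum_{p\ge1}c_p\eta^p\int\Im(\mu^p)\,d\nu$$
is analytic on $(-1,1)$. All its derivatives of positive order vanish at $\xi$, so it is constant. Since no $c_p$ vanishes, $\int\Im P\,d\nu=0$ for every polynomial $P$ with real coefficients.

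The set $\Omega$ and its mirror image in the real axis are disjoint, compact and convex. Their union thus has connected complement. By Lemma B.2, some sequence of polynomials converges uniformly to $i$ on $\Omega$ and to $-i$ on the mirror image. Replacing $P(z)$ by $(P(z)+\overline{P(\bar z)})/2$ makes the coefficients real and preserves the limit. Therefore $\nu(\Omega)=0$.

By the Hahn–Banach and Riesz representation theorems, the constant $\pi$ lies in the uniformly closed real span of the functions $v_p(\xi,\cdot)$, $p\ge1$. So a finite combination satisfies the required strict inequality at $\xi$. By uniform continuity, the same combination works in a neighborhood of $\xi$. Finitely many such neighborhoods cover $[0,\eta_0]$, which gives $r$ and $B$. □

**Proof of Theorem 5.** We prove the two statements in order.

*The case $\gamma\le3$.* Let $b\in[1/\kappa,1]$ be the smallest absolute imaginary part of a critical eigenvalue, or $b=1$ if there is none. Put $t=\pi/(2b)\in[\pi/2,\pi\kappa/2]$. For critical $\mu$ we have $t|\Im\mu|\in[\pi/2,3\pi/2]$, so $\Re e^{-t\mu}\le0$.

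Take $\eta=t/k$. For a sufficiently large $k$ depending only on $\kappa$, we have $\eta\le\eta_0$ and, by (2),
$$|R(\eta\mu)^k-e^{-t\mu}|\le e^t\big(e^{2t^2/k}-1\big)\le\tfrac12.$$
Since $k\eta=t\ge1$, Lemma C.2 applies.

*General $\gamma$.* List the critical eigenvalues in the upper half-plane as $\mu_1,\dots,\mu_n\in\Omega$, padding with copies of $i$ if needed. Let $K$ be an integer, chosen below. Divide $[0,\eta_0]$ into intervals of length
$$h=\eta_0/\lceil K^{1/(r+1)}\rceil,$$
and fix one of them, $[\xi,\xi+h]$. For $s\in[0,1]$, define
$$\vartheta_j(s)=\sum_{p=0}^rv_p(\xi,\mu_j)h^ps^p,\qquad y_j=\sum_{p=1}^ru_pv_p(\xi,\mu_j),$$
with $u_p$ from Lemma C.3. Then $|y_j-\pi|<\pi/8$. By (5) and Taylor's theorem,
$$K\,|\theta(\xi+hs,\mu_j)-\vartheta_j(s)|\le3K(2h)^{r+1}\le3(2\eta_0)^{r+1}\le\tfrac38<\tfrac\pi8. \tag{6}$$

Suppose that $\cos\langle\mathbf m,\mathbf y\rangle<0$. Then $|\langle\mathbf m,\mathbf y\rangle|>1$, so $|\sum_jm_jv_p(\xi,\mu_j)|\ge1/B$ for some $1\le p\le r$. The polynomial $\langle\mathbf m,\boldsymbol\vartheta(s)\rangle$ therefore has a nonconstant coefficient of size at least $h^r/B$. Applying Lemma B.3 to each term of $W_K$ gives
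$$\int_0^1W_K(\langle\mathbf m,\boldsymbol\vartheta(s)\rangle)\,ds\le\frac1K+\frac{2C_r}K\sum_{k=1}^K\Big(\frac{kh^r}B\Big)^{-1/r}\le\frac{1+4C_rB^{1/r}}{hK^{1/r}}.$$
Since $1/h\le8\kappa K^{1/(r+1)}$, this is at most $C_1K^{-1/(r(r+1))}$, where $C_1$ depends only on $\kappa$.

Choose $K=\lceil(C_18^n/\varepsilon)^{r(r+1)}\rceil$. The left side of (3), evaluated at $\boldsymbol\vartheta(s)$, then has mean at most $\varepsilon8^{-n}$ over $s\in[0,1]$. By Markov's inequality, (3) holds outside a set of $s$ of measure at most $\varepsilon$.

For each remaining $s$, put $\eta=\xi+hs$. Lemma C.1 and (6) give $|k|<K$ with
$$\|k\theta(\eta,\mu_j)-\pi\|_{\mathbb T}<\tfrac\pi4+\tfrac\pi8+\tfrac\pi8=\tfrac\pi2\qquad\text{for all }j.$$
Here $k\ne0$, and we may replace $k$ by $|k|$. Then $\Re(R(\eta\mu)^k)<0$ for all critical $\mu$. Moreover $k|\theta(\eta,\mu_1)|>\pi/2$, while $|\theta(\eta,\mu_1)|\le3\eta/2$ by (2). So $k\eta>1$, and Lemma C.2 applies.

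This holds on every interval of the partition, and $K\le(2^n/\varepsilon)^C$ for a suitable $C$ depending only on $\kappa$. Taking $\varepsilon=1/2$ and enlarging $C$ gives the bounds on $k^*$ and $T^*$. □

### C.4 The Stabilization Cost: Lower Bounds

**Proof of Theorem 6.** A coarse grid of frequencies will exclude short rotations. Each further group of 16 frequencies will double the excluded range.

*Constants.* We may assume $\gamma\le4$, since the classes grow with $\gamma$. Because $\gamma>3$, we can choose $\epsilon_0\in(0,1/10]$ such that $\beta=\pi/2-\epsilon_0$ satisfies
$$\gamma\,\frac{1-\epsilon_0}{1+\epsilon_0}\ge\frac{2\pi-\beta}\beta. \tag{7}$$

Write $x=\eta/4$, so that $x>0$, and $x<1/4$ for PP. Let $g(w)=\log R(-w)$, which for the three methods is
$$\log(1+w),\qquad\log(1+w+w^2),\qquad-\log(1-w).$$
We use the branch on $\Re w>0$ (on $0<\Re w<1$ for PP) that is real on the real axis. The quantity $q=xg'(x)$ equals, respectively,
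$$\frac x{1+x},\qquad\frac{x+2x^2}{1+x+x^2},\qquad\frac x{1-x}.$$
Using $\log u\ge1-1/u$, we obtain in each case
$$0<q\le2,\qquad g(x)\ge q/2. \tag{8}$$

The derivative $g'$ is a constant times a product of at most three factors $(w-\zeta)^{\pm1}$, each with $|x-\zeta|\ge x$. Replacing $w=x$ by $x(1+is)$ multiplies each $w-\zeta$ by a number within $|s|$ of 1. We can therefore fix $a\ge20\tan\beta$, depending only on $\gamma$, such that
$$\left|\frac{g'(x(1+is))}{g'(x)}-1\right|\le\epsilon_0\qquad(|s|\le4/a) \tag{9}$$
for all three methods and all admissible $\eta$. Note that $a\ge20$. Set $\kappa_0=4a$.

*The game.* Let $N=\lfloor n/16\rfloor\ge4$. Define
$$S_0=\{1+j(\gamma-1)/24:\ 0\le j\le24\},\qquad S_l=\{1+j2^{-l}:\ 0\le j\le16\},$$
and $S=S_0\cup S_4\cup S_5\cup\dots\cup S_N$. Then $S\subset[1,\gamma]$ and $|S|\le25+16(N-3)\le n$.

Let $\mathbf M$ be a real matrix with eigenvalues $0$ and $-\frac38\pm\frac{ib}{4a}$ for $b\in S$. Take
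$$f_1=\tfrac1{16}\|\mathbf x_1\|^2+\mathbf x_1^T\mathbf M\mathbf x_2,\qquad f_2=\tfrac1{16}\|\mathbf x_2\|^2+\mathbf x_2^T\mathbf M\mathbf x_1.$$
The eigenvalues of $\mathbf J$ are those of $\frac18\mathbf I\pm\mathbf M$, namely
$$\tfrac18,\qquad-\tfrac14\big(1\pm\tfrac{ib}a\big),\qquad\tfrac12\pm\tfrac{ib}{4a}\qquad(b\in S).$$
Hence $\mathbf J\in\mathcal J(n,\gamma,\kappa)$ for all $\kappa\ge\kappa_0$, and the origin is the only stationary point. Each cost is strictly convex in its player's own variable, so the origin is a strict Nash equilibrium.

*Phases and moduli.* Fix an admissible $\eta$ and a period $k$, and set $\tau=kq/a$. For $b\in[0,\gamma]$, put
$$\lambda_b=R\big(-x(1+ib/a)\big),\qquad\Phi(b)=k\,g\big(x(1+ib/a)\big),\qquad\phi=\Im\Phi.$$
Then $\lambda_b^k=e^{\Phi(b)}$, and $\lambda_b$ is an eigenvalue of $\mathbf X$ for $b\in S$.

By (8), $\Phi(0)$ is real and at least $a\tau/2$. By (9), $|\Phi'(b)-i\tau|\le\epsilon_0\tau$. Consequently
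$$\phi(0)=0,\qquad(1-\epsilon_0)\tau\le\phi'\le(1+\epsilon_0)\tau,\qquad|\lambda_b|^k\ge e^{a\tau/4}. \tag{10}$$

*Claim: if $\tau\le2^N$, then $\|\phi(b)\|_{\mathbb T}\le\beta$ for some $b\in S$.* Suppose not. Then each $\phi(b)$ with $b\in S$ lies in one of the intervals
$$G_j=(2\pi j+\beta,\ 2\pi j+2\pi-\beta),\qquad j\ge0.$$
Different intervals are separated by at least $2\beta>1.1$.

- Suppose $\tau\le8$. Consecutive values of $\phi$ on $S_0$ differ by at most $1.1$, so they all lie in one $G_j$. This forces $\phi(\gamma)/\phi(1)<(2\pi-\beta)/\beta$, contradicting (7) and (10).
- Suppose $2^{l-1}<\tau\le2^l$ with $4\le l\le N$. Consecutive values of $\phi$ on $S_l$ increase by between $0.45$ and $1.1$. They all lie in one $G_j$, yet they span at least $16\cdot0.45>2\pi$. This is again a contradiction.

*The period.* Let $\tau\le2^N$, take $b$ from the claim, and put $u=\|\phi(b)\|_{\mathbb T}$. Then $u\le\beta$ and $u\le\phi(b)\le5\tau$. Since $(\log\cos)'\ge-\tan\beta$ on $[0,\beta]$,
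$$\cos\phi(b)=\cos u\ge e^{-5\tau\tan\beta}\ge e^{-a\tau/4}.$$
With (10), this gives $\Re(\lambda_b^k)\ge1$, so $k$ is not stabilizing. Every stabilizing choice therefore satisfies
$$\tau>2^N,\qquad k=a\tau/q\ge\tau>2^N.$$
It also satisfies $\phi(\gamma)>2\pi$, which justifies the remark after the theorem.

*The cost.* Suppose $\rho_k(\alpha)<1$. The eigenvalue $\lambda_1$ forces $\alpha|\lambda_1|^k<2$, so $\alpha<2e^{-\tau}$ by (10). Now consider the real eigenvalue $\lambda=R(\eta/8)=R(x/2)$ of $\mathbf X$.

- If $\lambda\ge-1$, then $\rho_k(\alpha)\ge1-2\alpha$.
- If $\lambda<-1$, the method is GD and $|\lambda|=x/2-1\le|\lambda_1|/2$. Then $\rho_k(\alpha)\ge1-\alpha-2^{1-k}$.

In both cases $\rho_k(\alpha)\ge1-4\cdot2^{-\tau}$, and so $\log(1/\rho_k(\alpha))\le8\cdot2^{-\tau}$. Since $k>16$, the cost is at least $k2^\tau/8\ge2^\tau>2^{2^N}$. □
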